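# A Lipschitz criterion and the optimality condition for quasiconvex functions on closed convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a lower semicontinuous quasiconvex function on a Banach space. Call a point nondegenerate if the Clarke–Rockafellar subdifferential of $f$ there is nonempty, contains no half-line and does not contain $0$. We prove that if $x_0$ and the nearby points of its level set are nondegenerate, then $f$ is Lipschitz near $x_0$. No interior point, normal compactness or uniform bound is assumed. At a nondegenerate point, this criterion is equivalent to the validity of $0\in\partial f(x_0)+N(C;x_0)$ for every closed convex set $C$ on which $x_0$ minimizes $f$. We also characterize the latter property at every point where $f$ is finite. Examples in $\ell^2$ show that the criterion fails without quasiconvexity, or without any one of the three requirements.

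*2020 Mathematics Subject Classification.* 49J52, 26B25, 46A55, 90C48.

*Key words and phrases.* quasiconvexity, minimization, subdifferential, Lipschitz continuity, support point.

## 1. Introduction

Let $C$ be a closed convex subset of a real Banach space $X$ and let $f\colon X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (l.s.c.). We study the problem

$$(\mathcal P)\qquad \text{minimize } f(x),\quad x\in C,$$

and the optimality condition

$$0\in\partial f(x_0)+N(C;x_0). \tag{1.1}$$

Clarke [5] proved (1.1) at every solution $x_0$ near which $f$ is Lipschitz; see also Hiriart-Urruty [8]. Jaddar and Jabri [9] asked whether quasiconvexity can take the place of such regularity. They obtained (1.1) for l.s.c. quasiconvex $f$ under three hypotheses:

- (H1) the set $\{f<f(x_0)\}$ is nonempty and open;
- (H2) $\partial f(x_0)$ is nonempty and $w^*$-compact;
- (H3) $0\notin\partial f(x)$ for all $x$ near $x_0$ with $f(x)=f(x_0)$.

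In $\mathbb R^n$, Rockafellar [13] showed that (H2) alone makes $f$ Lipschitz near $x_0$. In infinite dimensions this is false, even for convex functions. The substitutes known to us are of two kinds. The first assumes an interior point or a compactness property of the epigraph, as in Rockafellar [14], Borwein and Strojwas [1], and Mordukhovich [11, Theorem 3.52]. Hypothesis (H1) is of this kind. The second assumes a uniform bound on the subgradients over a neighbourhood, as in Thibault and Zagrodny [17]. More recent work describes normal cones to sublevel sets by limits of subgradients [3, 4], or treats strongly quasiconvex constraints [10].

This leaves the following question. For a quasiconvex function, can conditions on the individual sets $\partial f(x)$ give (1.1), with no assumption of either kind?

We show that they can, in every Banach space. *If (H2) is required on the same piece of the level set as (H3), then (H1) may be deleted, and $f$ is automatically Lipschitz near $x_0$.* Compactness may even be weakened to the absence of half-lines. Nothing is assumed about $\partial f$ off this one level set. As far as we know, the result is new even for convex functions.

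We also prove the converse. Under (H2) and $0\notin\partial f(x_0)$, condition (1.1) holds for all closed convex constraints only if $f$ is Lipschitz near $x_0$. In particular, the hypotheses of [9] imply Lipschitz continuity near $x_0$.

Section 2 contains the theorems, their proofs and their consequences. Section 3 shows that the hypotheses are needed.

We follow the notation of [9]. Thus $B_r(x)$ is an open ball, $Cl$ denotes closure, $\mathbb R^+=[0,\infty[$, and

$$S_\lambda(f)=\{f\le\lambda\},\qquad \tilde S_\lambda(f)=\{f<\lambda\},\qquad L_f(x_0)=\{f=f(x_0)\}.$$

Quasiconvexity means that every $S_\lambda(f)$ is convex. For a convex set $A$ we put

$$N(A;x)=\{x^*\in X^*;\ \langle x^*,y-x\rangle\le0\ \ \forall y\in A\}.$$

A point $x\in A$ is a *support point* of $A$ if $N(A;x)\ne\{0\}$. Where $f(x)$ is finite,

$$f^\uparrow(x;v)=\sup_{\varepsilon>0}\ \limsup_{y\to_f x,\ t\searrow0}\ \inf_{u\in B_\varepsilon(v)}\frac{f(y+tu)-f(y)}{t},$$

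where $y\to_f x$ stands for $y\to x$ and $f(y)\to f(x)$, and

$$\partial f(x)=\{x^*\in X^*;\ \langle x^*,v\rangle\le f^\uparrow(x;v)\ \ \forall v\in X\}.$$

This set is convex and $w^*$-closed. When it is nonempty, $f^\uparrow(x;\cdot)$ is its support function. It is the usual subdifferential for convex $f$, and Clarke's generalized gradient for locally Lipschitz $f$; see [15, 5].

We use Ekeland's principle [6] in the following form. Let $\phi$ be continuous and bounded below on a closed set $F\subset X$, let $x_1\in F$ and $\kappa>0$. Then some $\bar x\in F$ with $\phi(\bar x)\le\phi(x_1)$ minimizes $\phi+\kappa\|\cdot-\bar x\|$ on $F$.

## 2. Minimization of quasiconvex functions

Throughout this section, $X$ is a Banach space and $f\colon X\to\mathbb R\cup\{+\infty\}$ is l.s.c. and quasiconvex. A point $x$ is *nondegenerate* if $f(x)$ is finite and $\partial f(x)$ is nonempty, contains no half-line and does not contain $0$. Our main result is the following.

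**Theorem 2.1.** *Let $x_0$ be nondegenerate. The following statements are equivalent.*

(i) *For some $\nu>0$, every point of $B_\nu(x_0)\cap L_f(x_0)$ is nondegenerate.*

(ii) *$\tilde S_{f(x_0)}(f)$ has nonempty interior.*

(iii) *$f$ is Lipschitz near $x_0$.*

(iv) *Condition (1.1) holds for every closed convex set $C$ such that $x_0$ solves $(\mathcal P)$.*

(v) *Statement (iv) holds for compact convex sets $C$ of dimension at most two.*

The central implication is (i)$\Rightarrow$(ii). The second theorem settles statement (iv) at all other points where $f$ is finite. If $0\in\partial f(x_0)$, then (iv) is trivially true. If $\partial f(x_0)=\varnothing$, it fails for $C=\{x_0\}$.

**Theorem 2.2.** *Suppose that $\partial f(x_0)\ne\varnothing$ and $0\notin\partial f(x_0)$. Then (iv) holds if and only if*

$$\operatorname{int}\tilde S_{f(x_0)}(f)\ne\varnothing\qquad\text{and}\qquad N(\tilde S_{f(x_0)}(f);x_0)=\mathbb R^+\partial f(x_0). \tag{2.1}$$

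*Moreover, (iv) holds as soon as it holds for compact convex sets.*

Condition (2.1) allows non-Lipschitz functions, such as $x+\sqrt{\max(x,0)}$ at $0\in\mathbb R$.

The proofs rest on three lemmas. Parts (a) and (b) of the first are variants of [7, Proposition 2.2] and [9, Lemma 2.1].

**Lemma 2.1.** *Let $D=\partial f(x)$ be nonempty and put $\tilde S=\tilde S_{f(x)}(f)$.*

(a) *$D\subset N(\tilde S;x)$. If $f^\uparrow(x;v)<0$, there are $t_j\searrow0$ and $v_j\to v$ with $x+t_jv_j\in\tilde S$. Such a vector $v$ exists if $0\notin D$.*

(b) *If $x$ is nondegenerate, then $N(\tilde S;x)=\mathbb R^+D$.*

(c) *If $0\notin D$ and $N(\tilde S;x)=\mathbb R^+D$, then some point of $Cl(\tilde S)$ is not a support point of $Cl(\tilde S)$.*

(d) *Suppose that $D$ contains no half-line. Then $E=\{h;\ f^\uparrow(x;h)<\infty\}$ is dense in $X$. If moreover $y_j\to_f x$, $f(y_j)<\lambda$, and $y_j^*\in N(S_\lambda(f);y_j)$ is a bounded sequence, then $y_j^*\to0$ weak$^*$.*

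*Proof.* (a) Let $y\in\tilde S$. For $x'$ near $x$ we have $f(x')>f(y)$. Hence $f(x'+t(y-x'))\le f(x')$ for $0\le t\le1$. This gives $f^\uparrow(x;y-x)\le0$, and the inclusion follows. The second assertion comes from taking $y=x$ in the definition of $f^\uparrow$. The third follows by separating $0$ from $D$.

(b) Fix $v$ with $f^\uparrow(x;v)\le-1$. We first check that $\mathbb R^+D$ is $w^*$-closed. Let a net $\lambda_i\xi_i$, with $\lambda_i\ge0$ and $\xi_i\in D$, converge weak$^*$ to $u^*$. Since $\lambda_i\le-\langle\lambda_i\xi_i,v\rangle$, we may assume that $\lambda_i\to\lambda<\infty$. If $\lambda>0$, then $u^*\in\lambda D$. If $\lambda=0$, then for $\xi\in D$ and $s\ge0$,

$$\xi+su^*=\lim\big((1-s\lambda_i)\xi+s\lambda_i\xi_i\big)\in D,$$

so $u^*=0$.

Suppose now that $u^*\in N(\tilde S;x)\setminus\mathbb R^+D$. Separation gives $h\in X$ with $\langle u^*,h\rangle>0$ and $f^\uparrow(x;h)\le0$. For every $\varepsilon>0$ we have $f^\uparrow(x;h+\varepsilon v)<0$. Then (a) gives $\langle u^*,h+\varepsilon v\rangle\le0$, which is impossible for small $\varepsilon$.

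(c) Take $v,t_j,v_j$ as in (a). Put $p_j=x+t_jv_j$ and $a=\sum_{j\ge1}2^{-j}p_j\in Cl(\tilde S)$. A functional $u^*\in N(\tilde S;a)$ attains its maximum over $Cl(\tilde S)$ at every $p_j$, hence also at $x$. So $u^*\in N(\tilde S;x)$ and $\langle u^*,v\rangle=\lim\langle u^*,v_j\rangle=0$. Every nonzero element of $\mathbb R^+D$ is negative at $v$. Thus $u^*=0$.

(d) If $u^*\le0$ on the convex cone $E$, then $D+\mathbb R^+u^*\subset D$, so $u^*=0$. Hence $E$ is dense.

Let $h\in E$, $M>f^\uparrow(x;h)$ and $\varepsilon>0$. For large $j$ and all small $t>0$, there is $u\in B_\varepsilon(h)$ with $f(y_j+tu)\le f(y_j)+Mt$. Choose $t$, depending on $j$, so that the right side is at most $\lambda$. Then $\langle y_j^*,u\rangle\le0$, and so $\langle y_j^*,h\rangle\le\varepsilon\|y_j^*\|$. Therefore every weak$^*$ cluster point of $(y_j^*)$ is nonpositive on $E$, and must be $0$. □

The next lemma is the main step. Phelps [12] showed that if a closed convex set has a non-support point, then its support points form a meagre subset of it. That is not enough here, since our set $L$ may be nowhere dense in $S$. We combine Baire's theorem with two applications of Ekeland's principle. The use of a slope in the second is in the spirit of Simons [16].

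**Lemma 2.2.** *Let $S\subset X$ be a closed convex set, some point of which is not a support point. Let $L$ be a nonempty $G_\delta$ subset of $S$ with the following properties.*

(a) *Every point of $L$ is a support point of $S$.*

(b) *If $y_j\in S\setminus L$, $y_j\to x\in L$, and $y_j^*\in N(S;y_j)$ is a bounded sequence, then $y_j^*\to0$ weak$^*$.*

*Then $S$ has nonempty interior.*

*Proof.* We may assume that $0\in S$ is not a support point. Then $\sup_Sx^*>0$ for every $x^*\ne0$. By weak$^*$ compactness, the sets

$$F_m=\{x\in S;\ \exists x^*\in N(S;x),\ \|x^*\|\le m,\ \langle x^*,x\rangle=1\},\qquad m\in\mathbb N,$$

are closed. By (a) they cover $L$, which is a Baire space. So there are $m$, $x_1\in L$ and $r>0$ with $L\cap Cl(B_r(x_1))\subset F_m$. By (b), no sequence in $F_m\setminus L$ converges to $x_1$. After decreasing $r$, we therefore have

$$F:=L\cap Cl(B_r(x_1))=F_m\cap Cl(B_r(x_1)).$$

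In particular, $F$ is closed. Put $R=\|x_1\|$, so that $mR\ge1$. Fix $\eta>0$ with

$$15\eta mR<1,\qquad 5\eta R<r,$$

and put $\delta=\eta^2/(4m)$.

Suppose that $S$ has empty interior. Separating $S$ from points that tend to $0$, we obtain unit functionals $w_j^*$ with $\sup_Sw_j^*\to0$. Their only weak$^*$ cluster point is $0$. Hence there is $w^*$ with

$$\|w^*\|=1,\qquad \sup_Sw^*\le\delta,\qquad |\langle w^*,x_1\rangle|\le\delta.$$

Define

$$z=(1-\eta)x_1\in S,\qquad \psi(x)=\eta\|x-z\|-\langle w^*,x-z\rangle.$$

Let $x\in F$, and take $x^*$ as in the definition of $F_m$. Then $m\|x-z\|\ge\langle x^*,x-z\rangle\ge\eta$. Consequently $\langle w^*,x-z\rangle\le2\delta\le\frac\eta2\|x-z\|$, and

$$\psi(x)\ge\tfrac\eta2\|x-z\|>0\qquad\forall x\in F. \tag{2.2}$$

Also $\psi(x_1)\le\eta^2R+\eta\delta\le2\eta^2R$. Ekeland's principle gives $\bar x\in F$ with $\psi(\bar x)\le2\eta^2R$ and

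$$\psi(x)\ge\psi(\bar x)-\tfrac\eta4\|x-\bar x\|\qquad\forall x\in F. \tag{2.3}$$

By (2.2), $\|\bar x-z\|\le4\eta R$. Thus $\|\bar x-x_1\|\le5\eta R<r$ and $\|\bar x\|\le2R$.

Choose $\bar x^*\in N(S;\bar x)$ with $\|\bar x^*\|\le m$ and $\langle\bar x^*,\bar x\rangle=1$. For $\Lambda\ge0$, put

$$\psi_\Lambda(x)=\psi(x)+\Lambda\langle\bar x^*,\bar x-x\rangle,\qquad s(\Lambda)=\sup_{x\in S\setminus\{\bar x\}}\frac{\psi(\bar x)-\psi_\Lambda(x)}{\|x-\bar x\|}.$$

We have $\psi_\Lambda\ge\psi$ on $S$, with equality at $\bar x$. The function $s$ is $m$-Lipschitz and is bounded above by $1+\eta$. Taking $x=z$ and using (2.2), we get $s(0)\ge\eta/2$.

**Claim 2.1.** *There is $\Lambda\ge0$ such that $s(\Lambda)\ge\eta/2$ and $\|w^*+\Lambda\bar x^*\|>2s(\Lambda)+2\eta$.*

If $s>\eta/2$ everywhere, any large $\Lambda$ will do. Otherwise $s(\Lambda)=\eta/2$ for some $\Lambda$, by continuity. Suppose that $\|w^*+\Lambda\bar x^*\|\le3\eta$ for this $\Lambda$. Then

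$$\Lambda=\langle w^*+\Lambda\bar x^*,\bar x\rangle-\langle w^*,\bar x\rangle\le6\eta R+\delta+5\eta R\le12\eta R.$$

It follows that $1=\|w^*\|\le3\eta+m\Lambda\le15\eta mR<1$. This proves the claim.

Fix such a $\Lambda$ and write $s=s(\Lambda)$. For $j\ge1$, the convex function

$$\phi_j(x)=\psi_\Lambda(x)+\tfrac\eta4\|x-\bar x\|+j\|x-\bar x\|^2$$

is bounded below. Since $s>\eta/4$, some $x\in S$ satisfies $\psi_\Lambda(x)+\frac\eta4\|x-\bar x\|<\psi(\bar x)$. By convexity, $\phi_j<\psi(\bar x)$ at the points of $]\bar x,x]$ close to $\bar x$. Ekeland's principle then gives $y_j\in S$ that minimizes $\phi_j+\eta\|\cdot-y_j\|$ on $S$ and satisfies

$$\phi_j(y_j)<\psi(\bar x). \tag{2.4}$$

Put $t_j=\|y_j-\bar x\|>0$. Since $\psi_\Lambda(y_j)\ge\psi(\bar x)-st_j$, inequality (2.4) gives $\eta/4+jt_j<s$. Hence $y_j\to\bar x$. The sum rule of convex analysis provides $y_j^*\in N(S;y_j)$ with

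$$\|y_j^*-(w^*+\Lambda\bar x^*)\|\le2\eta+\tfrac\eta4+2jt_j\le2\eta+2s.$$

By Claim 2.1, the $y_j^*$ lie in a closed ball that does not contain $0$. So no subsequence tends to $0$ weak$^*$. By (b), $y_j\in L$ for large $j$, and therefore $y_j\in F$. But (2.4) gives

$$\psi(y_j)\le\psi_\Lambda(y_j)<\psi(\bar x)-\tfrac\eta4\|y_j-\bar x\|,$$

which contradicts (2.3). □

**Lemma 2.3.** *Suppose that $\partial f(x_0)\ne\varnothing$, that $0\notin\partial f(x_0)$, and that the equality in (2.1) holds. If $\tilde S=\tilde S_{f(x_0)}(f)$ has empty interior, then statement (v) fails.*

*Proof.* We may take $x_0=0$. Fix $v$ with $f^\uparrow(0;v)<0$, and let $a$ be the non-support point given by Lemma 2.1(c).

The closed convex sets $K_n=S_{f(0)-1/n}(f)$ increase to $\tilde S$ and have empty interior. Choose $a_n\notin K_n$ with $a_n\to a$, and unit functionals $x_n^*$ with $x_n^*\le\langle x_n^*,a_n\rangle$ on $K_n$. Every weak$^*$ cluster point of $(x_n^*)$ belongs to $N(\tilde S;a)=\{0\}$. Therefore

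$$\varepsilon_n:=|\langle x_n^*,a_n\rangle|+|\langle x_n^*,v\rangle|+1/n\longrightarrow0.$$

By the uniform boundedness principle, there is $w\in X$ with $\limsup\langle x_n^*,w\rangle/\varepsilon_n=+\infty$. Put

$$C=\{sv+tw;\ s^2\le t\le1\}.$$

If $c\in C\setminus\{0\}$, then $\langle x_n^*,c\rangle>\varepsilon_n$ for infinitely many $n$. Hence $c\notin K_n$ for these $n$, and $c\notin\tilde S$. Thus $0$ solves $(\mathcal P)$.

If (1.1) held, some $\xi\in\partial f(0)$ would satisfy $\langle\xi,sv+s^2w\rangle\ge0$ for $0<s\le1$. This would give $\langle\xi,v\rangle\ge0$, contrary to the choice of $v$. □

*Proof of Theorem 2.2.* Take $x_0=0$, and put $D=\partial f(0)$ and $\tilde S=\tilde S_{f(0)}(f)$. By Lemma 2.1(a), $0\in Cl(\tilde S)$ and $\mathbb R^+D\subset N(\tilde S;0)$.

Assume (2.1), and let $0$ solve $(\mathcal P)$. As in [9], we separate the disjoint convex sets $\tilde S$ and $C$. This gives a nonzero $u^*\in N(\tilde S;0)$ with $-u^*\in N(C;0)$. A positive multiple of $u^*$ lies in $D$, which proves (1.1).

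Conversely, assume (iv) for compact convex sets. Suppose that $u^*\in N(\tilde S;0)\setminus\mathbb R^+D$. For each $m$, the half-line $\mathbb R^+u^*$ is disjoint from the $w^*$-compact convex set $D_m=\{\xi\in D;\ \|\xi\|\le m\}$. Separation, followed by a small perturbation and a rescaling, gives $v_m\in X$ with

$$\|v_m\|\le1/m,\qquad\langle u^*,v_m\rangle>0,\qquad\langle\xi,v_m\rangle<0\quad\forall\xi\in D_m.$$

The set $C=\{\sum\lambda_mv_m;\ \lambda_m\ge0,\ \sum\lambda_m\le1\}$ is compact and convex. Since $u^*>0$ on $C\setminus\{0\}$, it does not meet $\tilde S$. So $0$ solves $(\mathcal P)$. However, no element of $D$ is nonnegative on $C$, so (1.1) fails.

This contradiction proves the equality in (2.1). Lemma 2.3 then shows that $\tilde S$ has nonempty interior. □

*Proof of Theorem 2.1.* Write $S=S_{f(x_0)}(f)$ and $\tilde S=\tilde S_{f(x_0)}(f)$.

(i)$\Rightarrow$(ii). We apply Lemma 2.2 to

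$$L=B_\nu(x_0)\cap L_f(x_0)=S\cap B_\nu(x_0)\cap\bigcap_n\{f>f(x_0)-1/n\},$$

which is a nonempty $G_\delta$ set. By Lemma 2.1(a), $L\subset Cl(\tilde S)$. So $S$ and $Cl(\tilde S)$ coincide in $B_\nu(x_0)$, and

$$\partial f(x)\subset N(\tilde S;x)=N(S;x)\qquad\forall x\in L. \tag{2.5}$$

This gives hypothesis (a) of Lemma 2.2.

If $y_j\in S\setminus L$ and $y_j\to x\in L$, then $f(y_j)<f(x_0)$ for large $j$. By lower semicontinuity, $f(y_j)\to f(x)$. So hypothesis (b) follows from Lemma 2.1(d). Finally, Lemma 2.1(b) and (c) give a non-support point of $Cl(\tilde S)$, which is also a non-support point of $S$.

Hence $S$ has nonempty interior. The open set $B_\nu(x_0)\cap\operatorname{int}S$ is then nonempty. It contains no support point of $S$, hence no point of $L$. It is therefore contained in $\tilde S$.

(ii)$\Rightarrow$(iii). This step uses two familiar ideas: the monotonicity of quasiconvex functions along a cone (see [2]) and directional Lipschitz continuity [14].

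By Baire's theorem, some $S_\lambda(f)$ with $\lambda<f(x_0)$ contains a ball $B_{4\rho}(x_0+e)$. Let $U\subset B_{2\rho}(x_0)$ be a neighbourhood of $x_0$ on which $f>\lambda$. Quasiconvexity gives

$$f(y+tu)\le f(y)\qquad\forall y\in U,\ u\in B_{2\rho}(e),\ t\in[0,1]. \tag{2.6}$$

By Lemma 2.1(d), there are $h\in B_{\rho/2}(-e)$ and $M>0$ with $f^\uparrow(x_0;h)<M$. So there is $\delta\in\,]0,1[$ with the following property. If

$$\|y-x_0\|<\delta,\qquad|f(y)-f(x_0)|<\delta, \tag{2.7}$$

and $0<t<\delta$, then some $u\in B_\rho(-e)$ satisfies $y+tu\in U$ and $f(y+tu)\le f(y)+Mt$.

For $\|k\|\le\rho$ we have $k-u\in B_{2\rho}(e)$. Thus (2.6) gives $f(y+tk)\le f(y+tu)\le f(y)+Mt$. In other words,

$$f(y')\le f(y)+(M/\rho)\|y'-y\|$$

whenever $y$ satisfies (2.7) and $\|y'-y\|<\rho\delta$. Taking $y=x_0$ shows that $f$ is continuous at $x_0$. Hence (2.7) holds on a neighbourhood of $x_0$, and $f$ is Lipschitz near $x_0$.

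(iii)$\Rightarrow$(i). Near $x_0$, the sets $\partial f(x)$ are nonempty and bounded, and $\partial f$ has a closed graph [5, Propositions 2.1.2 and 2.1.5]. So $0\notin\partial f(x)$ for $x$ near $x_0$.

By Lemma 2.1(b), the equality in (2.1) holds. Hence (ii)$\Rightarrow$(iv) follows from Theorem 2.2, and (v)$\Rightarrow$(ii) from Lemma 2.3. The implication (iv)$\Rightarrow$(v) is obvious. □

Compared with [11, Theorem 3.52], Theorem 2.1 needs neither an Asplund space nor normal compactness of the epigraph. In exchange, it assumes quasiconvexity and nondegeneracy along a piece of a level set. It also divides the levels of any l.s.c. quasiconvex function into two ranges.

**Corollary 2.1.** *Put $\lambda_*=\inf\{\lambda;\ \operatorname{int}S_\lambda(f)\ne\varnothing\}$, and let $f(x)$ be finite. If $f(x)>\lambda_*$, then $f$ is Lipschitz near $x$ if and only if $\partial f(x)$ is nonempty and contains no half-line. If $f(x)\le\lambda_*$, then the degenerate points are dense in $L_f(x)$.*

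*Proof.* The proof of (ii)$\Rightarrow$(iii) did not use $0\notin\partial f(x_0)$, and this gives the first assertion. If $f(x)\le\lambda_*$, then $\tilde S_{f(x)}(f)$ has empty interior by Baire's theorem. So (i) fails at every point of $L_f(x)$. □

We next obtain the multiplier rule of [9, Corollary 2.1] with no interior point assumed for either function.

**Corollary 2.2.** *Let $C=\{g\le0\}$, where $g$ is l.s.c. and quasiconvex and $g(x_0)=0$. Suppose that $f$ and $g$ both satisfy (i) at $x_0$. If $x_0$ solves $(\mathcal P)$, then*

$$0\in\partial f(x_0)+\lambda\partial g(x_0)\qquad\text{for some }\lambda>0.$$

*Proof.* Theorem 2.1 gives (1.1). By Lemma 2.1(b), $N(C;x_0)\subset N(\tilde S_0(g);x_0)=\mathbb R^+\partial g(x_0)$. The multiplier is nonzero because $0\notin\partial f(x_0)$. □

Finally, the optimality condition characterizes the solutions in the pseudoconvex situation, with no continuity assumption.

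**Corollary 2.3.** *Suppose that $\partial f(x)$ is nonempty and contains no half-line whenever $f(x)$ is finite, and that $0\in\partial f(x)$ only at global minimizers of $f$. Let $C$ be closed and convex, and let $x_0\in C$ with $f(x_0)$ finite. Then $x_0$ solves $(\mathcal P)$ if and only if (1.1) holds.*

*Proof.* Both statements are true if $x_0$ is a global minimizer. Otherwise all points of $L_f(x_0)$ are nondegenerate, and necessity follows from Theorem 2.1.

Conversely, let $\xi\in\partial f(x_0)$ with $-\xi\in N(C;x_0)$. Suppose that $c\in C$ and $f(c)<f(x_0)$. By (2.5), $\xi\in N(S;x_0)$, where $S=S_{f(x_0)}(f)$. So $\langle\xi,c-x_0\rangle=0$ and $\xi\in N(S;c)$. Apply Lemma 2.1(d) at $c$, with $y_j=c$ and $y_j^*=\xi$. It gives $\xi=0$, a contradiction. □

## 3. Sharpness of the hypotheses

In each example below, $X=\ell^2$ and $\partial f(x_0)$ is nonempty, compact and does not contain $0$. Nevertheless, (1.1) fails on a segment. Each example omits just one requirement from the implication (i)$\Rightarrow$(iv).

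Let $(e_k)$ be the unit vector basis, and put

$$p(x)=\Big(\sum_kk^2x(k)^2\Big)^{1/2},\qquad H=\{p<\infty\},\qquad v=(-1/k)_k\in\ell^2\setminus H.$$

The function $p$ is l.s.c. and convex, and $(H,p)$ is a Hilbert space. On $H\setminus\{0\}$, the derivative of $p$ is the sequence $p'(y)=(k^2y(k)/p(y))_k$.

In the first three examples, $\operatorname{dom}f\subset H$ and $\partial f(x_0)\subset[1,2]e_1$. So $x_0$ minimizes $f$ on $C=[x_0,x_0+v]$, and (1.1) fails because $\langle e_1,v\rangle<0$.

**Example 3.1 (empty subdifferentials).** Take $f=p$ and $x_0=e_1$. For $y\in L_f(x_0)$, the set $\partial f(y)$ equals $\{p'(y)\}$ if $p'(y)\in\ell^2$, and is empty otherwise. It never contains $0$ or a half-line, and $\partial f(x_0)=\{e_1\}$.

**Example 3.2 (half-lines).** Let $f(x)=x(1)$ if $p(x)\le1$, and $f(x)=+\infty$ otherwise. Take $x_0=0$. For $y\in L_f(0)$, the set $\partial f(y)$ contains $e_1$. It does not contain $0$, since $y$ does not minimize the convex function $f$. As $\{p\le1\}$ is symmetric and has dense span, $\partial f(0)=\{e_1\}$.

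**Example 3.3 (critical points).** We construct an l.s.c. quasiconvex $f$ whose subdifferential is nonempty and compact at every point of $L_f(e_1)$, with $\partial f(e_1)\subset[1,2]e_1$. Thus (H3) cannot be reduced to the single point $x_0$.

Let $L=\{p=1\}$. Choose finitely supported $z_j\in L\setminus\{e_1\}$ such that every point of $L$ is the $\ell^2$-limit of a subsequence. For $j\ge1$, put

$$u_j=p'(z_j),\qquad s_j=1+2^{-j},\qquad\theta_j=\min\Big\{1,\frac1{\|u_j\|\,\|z_j-e_1\|}\Big\}.$$

For $0<\delta_j\le8^{-j}$, the intervals $I_j=[s_j-\delta_j,s_j+\delta_j]$ are disjoint. Define

$$\Gamma_j=\{y;\ p(y)\le s_j+\delta_j,\ \langle u_j,y\rangle\ge s_j-\delta_j\}.$$

On $\Gamma_j$ we have $p(y)\in I_j$ and $p(y-s_jz_j)^2\le7\delta_j$. Since $u_j$ has finite support, we can take $\delta_j$ so small that

$$\|w\|\ge\|u_j\|/2\qquad\text{for all }y\in\Gamma_j\text{ and }w\in[u_j,p'(y)], \tag{3.1}$$

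where the norm may be infinite.

Let $\chi(s)=s(1-s^2)^2$ on $[-1,1]$ and $\chi=0$ elsewhere. Put

$$\psi_j(s)=s-(1-\theta_j)\delta_j\,\chi\big((s-s_j)/\delta_j\big).$$

This $C^1$ function is the identity outside $I_j$. It satisfies $\theta_j\le\psi_j'\le2$, $\psi_j(s_j)=s_j$ and $\psi_j'(s_j)=\theta_j$. The function

$$f=\max\Big\{p,\ \sup_j\psi_j(\langle u_j,\cdot\rangle)\Big\}$$

is l.s.c. and quasiconvex. The $j$-th term exceeds $p$ only on $\Gamma_j$, and by at most $2\delta_j$. In particular, $L_f(e_1)=L$, and $f-p=o(|p-1|)$ as $p\to1$.

We use the following description of $\partial f$ in Hilbert space [11, Theorems 2.34, 2.38 and 3.57]. Consider Fréchet subgradients $\xi_i$ of $f$ at points $y_i\to_fx$. Let $A$ be the set of weak limits of such sequences $\xi_i$. Let $A^\infty$ be the set of weak limits of sequences $\mu_i\xi_i$ with $\mu_i\searrow0$. Then $\partial f(x)$ is the closed convex hull of $A+A^\infty$.

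A Fréchet subgradient $\xi$ of $f$ at $y\ne0$ is also one of the restriction of $f$ to $(H,p)$. If $y$ lies in no $\Gamma_j$, this restriction is differentiable at $y$ and $\xi=p'(y)$. Near $y\in\Gamma_j$, it is the maximum of two $C^1$ functions, so

$$\xi=\theta w\qquad\text{with }\theta\in[\theta_j,2],\quad w\in[u_j,p'(y)]. \tag{3.2}$$

Let $y_i\to_fx\in L$. Then $p(y_i)\to1$. Along the indices for which $y_i\in\Gamma_{j(i)}$, we have $j(i)\to\infty$ and $z_{j(i)}\to x$. Hence $\xi_i=\lambda_iw_i$, where $\lambda_i\in[0,2]$ and $w_i\to p'(x)$ coordinatewise. It follows that $A^\infty=\{0\}$ and $\partial f(x)\subset[0,2]p'(x)\cap\ell^2$. So $\partial f(x)$ is compact.

Since $f\ge\psi_j(\langle u_j,\cdot\rangle)$ with equality at $s_jz_j$, the vector $\theta_ju_j$ is a Fréchet subgradient at that point. Its norm is at most $1/\|z_j-e_1\|$. Taking $z_j\to x$ along a subsequence, we get $A\ne\varnothing$ for $x\ne e_1$.

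For $x=e_1$, we have $e_1\in A$, because $f(y)\ge y(1)$ with equality at $e_1$. Suppose that $y_i\in\Gamma_{j(i)}$, $y_i\to_fe_1$, and $(\xi_i)$ is bounded. By (3.1) and (3.2), $\theta_{j(i)}\|u_{j(i)}\|$ is bounded. As $z_{j(i)}\to e_1$, this forces $\theta_{j(i)}=1$ for large $i$. Hence $\partial f(e_1)\subset[1,2]e_1$.

**Example 3.4 (no quasiconvexity).** We construct a continuous $f$ for which every point of $\ell^2$ is nondegenerate and every subdifferential is bounded.

Let $b(s)=6e_2$ for $s\le0$. For $s\ge0$, let $b$ run at unit speed along the polygonal line with vertices $3ke_k$, $k\ge2$. Put $a(r)=b(-\log r)$ for $r>0$. Then

$$a(r)\perp e_1,\qquad 4<\|a(r)\|\le6+|\log r|,\qquad\|a(s)-a(r)\|\le|\log(s/r)|.$$

As $r\to0$, we have $\|a(r)\|\to\infty$ and $a(r)/\|a(r)\|\to0$ weakly. Define

$$g(x)=\|x\|-\langle a(\|x\|),x\rangle,\qquad g(0)=0,\qquad f(x)=\max\{x(1),g(x)\}.$$

The function $f$ is continuous, and locally Lipschitz away from $0$. For $x\ne0$, the set $\partial g(x)$ lies in the closed ball of radius $2$ around $-a(\|x\|)$. Thus $e_1$ and all elements of $\partial g(x)$ are negative at $a(\|x\|)/\|a(\|x\|)\|-e_1$. By the rule for a maximum [5, Proposition 2.3.12], $0\notin\partial f(x)$.

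To compute $\partial f(0)$, fix $h\in\ell^2$ and $\varepsilon\in\,]0,1[$. For $y\in\ell^2$ and $t>0$, put

$$r=\|y\|+t,\qquad u=h+\frac\varepsilon2\,\frac{a(r)}{\|a(r)\|}.$$

Apply the inequality $s|\log(s/r)|\le\max\{1,s/r\}\,|s-r|$ to $s=\|y\|$ and to $s=\|y+tu\|$. It gives

$$g(y+tu)-g(y)\le t\big(\|u\|+2(1+\|u\|)^2-\langle a(r),u\rangle\big).$$

Now $\langle a(r),u\rangle\to+\infty$ as $r\to0$, and $u(1)=h(1)$. So $f(y+tu)\le f(y)+t\,h(1)$ for small $y$ and $t$. This shows that $f^\uparrow(0;h)\le h(1)$. The reverse inequality follows from $f(x)\ge x(1)$ and $f(0)=0$. Hence $\partial f(0)=\{e_1\}$.

On $C=[-e_1,e_1]$ we have $f(x)=|x(1)|$. So $0$ solves $(\mathcal P)$, while (1.1) fails.
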